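# Whom to Incentivize: A Tight Approximation Threshold for Activity Maximization in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cheshire algorithm of Zarezade, De, Rabiee and Gomez-Rodriguez decides when to incentivize the users of a Hawkes network so as to maximize a quadratic measure of activity. Suppose a platform may enroll only $k$ users in its incentive program. How well can an efficient algorithm choose them? We answer this question for diagonal incentive costs and nonnegative, positive semidefinite reward matrices. The answer depends on a return ratio $\rho$, the largest reward that one unit of cost can generate through the mean dynamics. We assume $\rho<1$, since the reward is unbounded when $\rho>1$.

We show that ranking users by a score computed in the uncontrolled network, and running Cheshire on the top $k$, achieves a fraction $(1-\rho)^3$ of the optimal gain. We then prove that, under the Small-Set Expansion Hypothesis, any better constant ratio is NP-hard to achieve, for every $\rho\in(0,1)$. For open-loop incentives, the threshold under the same hypothesis is $1-\rho$, so feedback cubes it. Under the Almost-Exponential Time Hypothesis instead, the ratio $(1-\rho)^3$ is still optimal up to a factor of 54. The lower bounds hold for stable networks in which all users have the same cost and the same reward weight.

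## 1 Introduction

A platform that rewards its users for posting has two decisions to make: whom to enroll, and when to ask them to act. Zarezade et al. [14, 15] solved the second problem for multidimensional Hawkes processes with a quadratic objective. Their algorithm, Cheshire, uses an incentive intensity that is affine in the users' current intensities, with coefficients given by a Riccati equation. They motivate it by the wish to incentivize a small number of users, and they observe in simulations that incentives concentrate on a few nodes. However, their formulation does not limit how many users take part. How much of its optimality survives if at most $k$ users may be enrolled?

In this paper, we determine how much. Let $\rho<1$ bound the return ratio of the network, defined in Section 3. We restrict attention to diagonal costs and nonnegative, positive semidefinite rewards, which include the diagonal matrices used in [14]. Our contributions are as follows:

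I. The value of a set of users under optimal feedback is *supermodular*, but it lies within a factor $(1-\rho)^{-3}$ of an additive function that we can compute. This gives a $(1-\rho)^3$-approximation (Theorem 3).

II. Under the Small-Set Expansion Hypothesis, it is NP-hard to achieve any constant ratio above $(1-\rho)^3$. For open-loop incentives, the corresponding threshold is exactly $1-\rho$ (Theorems 3 and 5).

III. Under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm achieves a constant ratio above $54(1-\rho)^3$ (Theorem 6).

The exponent has a simple explanation. Enrolled users reinforce each other's mean effect, which accounts for one factor of $1-\rho$. In addition, an incentivized action occasionally starts a large cascade, and a feedback controller can amplify that cascade once it sees it. This raises the marginal value of the action by up to $(1-\rho)^{-1}$, and the optimal gain is quadratic in the marginal value. Our main technical step is to construct networks in which all three factors are attained at once, and only by a set of users that is hard to find.

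### 1.1 Further related work

Farajtabar et al. [4, 5] shape activity through convex programs on expected intensities, in one or several stages. These works, like [14, 15], give no approximation ratio for choosing $k$ users. In influence maximization [7], submodularity yields a greedy $(1-1/e)$-approximation, whereas here the returns are increasing. A closer analogue is the key group problem in linear-quadratic network games, which is NP-hard [1].

Actuator selection has been studied for linear quadratic regulators [11]. Ye et al. [13] and Tzoumas et al. [12] rule out constant-factor approximations for related cost minimization problems. In those models the noise does not depend on the control, while here each incentive creates its own Poisson noise. We obtain a threshold, with matching bounds, for every value of $\rho$. We know of no earlier algorithmic guarantee or lower bound for selecting users under Cheshire's objective.

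Our open-loop guarantee follows the pattern of the spectral analysis of "oblivious" subset selection by Das and Kempe [3]. Small-set expansion [10] has previously given lower bounds for sparse PCA [2] and sparse least squares [8]. The link between a return ratio below one and the solvability of a Riccati equation is the classical bounded real lemma [6]. Chains of relays are a standard way of producing delays. What is new here is the cubic bound for feedback and the networks that match it.

## 2 Preliminaries

In this section, we recall the model of [14] and state the hardness assumptions we use.

### 2.1 Organic and incentivized actions

There are $n$ users and a time window $[0,T]$. The counting processes $N(t)$ and $M(t)$ record organic and incentivized actions. They have intensities $\lambda(t^-)$ and $u(t)$, and no two of their coordinates jump together. The dynamics are

$$d\lambda(t)=\omega(\mu_0-\lambda(t))\,dt+A\,dN(t)+A\,dM(t),\qquad \lambda(0)=\lambda_0, \tag{1}$$

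where $\omega>0$ and $\mu_0,\lambda_0,A$ are nonnegative. We write $a_i$ for the $i$-th column of $A$. An edge from $i$ to $j$ of weight $w$ means $A_{ji}=w$.

Let $B=A-\omega I$, and note that $e^{Bt}$ is entrywise nonnegative. Under a control $u$,

$$\mathbb E\lambda=\bar\lambda+\Gamma\,\mathbb Eu,\qquad (\Gamma v)(t)=\int_0^t e^{B(t-s)}Av(s)\,ds,$$

where $\bar\lambda$ solves $\dot{\bar\lambda}=B\bar\lambda+\omega\mu_0$ with $\bar\lambda(0)=\lambda_0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,T];\mathbb R^n)$, and $\Gamma^*$ for the adjoint of $\Gamma$.

### 2.2 Hardness assumptions

**Small-Set Expansion Hypothesis (SSEH) [10].** For every $\eta>0$ there is $\delta>0$ for which the following problem is NP-hard. Given a regular graph on $d$ vertices with normalized adjacency matrix $W$, and with $\kappa=\delta d$, distinguish between two cases:

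- Yes: some set $X$ of size $\kappa$ has $1_X^\top W1_X\ge(1-\eta)\kappa$.
- No: every set $X$ of size $\kappa$ has $1_X^\top W1_X\le\eta\kappa$.

**Gap densest subgraph.** In the problem $\mathrm{Dense}(\eta)$, we are given a graph and integers $h\ge2$ and $\ell\ge1$. We must distinguish whether some $h$ vertices span at least $\ell$ edges, or every $h$ vertices span at most $\eta\ell$ edges.

The Almost-Exponential Time Hypothesis (Almost-ETH) states that, for every $\gamma>0$, 3SAT on $N$ variables has no $O(2^{N^{1-\gamma}})$-time algorithm. Manurangsi [9, Theorem 1] shows that, under Almost-ETH and for every constant $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes $N$-vertex graphs with an $h$-clique from those in which all $h$-vertex subgraphs have density at most $2^{-(\log N)^{1-\varepsilon}}$. In particular, $\mathrm{Dense}(\eta)$ then has no polynomial-time algorithm for any constant $\eta>0$.

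## 3 Problem Formulation

### 3.1 The value of a set of users

Let $Q$ and $F$ be symmetric, positive semidefinite and entrywise nonnegative, and let $S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_i>0$. The reward of a control is the negative of the loss in [14]:

$$R(u)=\frac12\,\mathbb E\Big[\|\lambda\|_*^2-\int_0^Tu^\top Su\,dt\Big],\qquad \|x\|_*^2=\int_0^Tx^\top Qx\,dt+x(T)^\top Fx(T).$$

A *policy on* $U\subseteq[n]$ is a predictable process $u\ge0$ with $\mathbb E\|u\|^2<\infty$ and $u_i=0$ for $i\notin U$. Let $V(U)$ be the supremum of $R(u)$ over such policies. The *gain* of $U$ is $\Delta(U)=V(U)-V(\emptyset)$. We define $\Delta^{\rm ol}(U)$ in the same way, using only deterministic, or open-loop, policies.

Let $K$ be the self-adjoint operator with $\langle w,Kw\rangle=\|\Gamma S^{-1/2}w\|_*^2$. It is positive semidefinite and has a nonnegative kernel. Let $\Pi_U$ be the projection onto the coordinates in $U$. The *return ratio* of $U$ is

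$$\rho(U)=\|K_U\|,\qquad K_U=\Pi_UK\Pi_U .$$

If $\rho(U)>1$, then $V(U)=\infty$. Indeed, since the kernel is nonnegative, some deterministic $u\ge0$ on $U$ has $\|\Gamma u\|_*^2>\int u^\top Su$. As $\mathbb E\|\lambda\|_*^2\ge\|\Gamma u\|_*^2$, scaling this control up makes the reward unbounded.

### 3.2 The user selection problem

Given a network and an integer $k$, we aim to

$$\text{maximize }\ \Delta(U)\quad\text{subject to }\ |U|\le k, \tag{2}$$

under the promise that $\rho(U)\le\rho<1$ whenever $|U|\le k$. An algorithm has *ratio* $\alpha$ if it always returns a feasible set whose gain is at least $\alpha$ times the optimum. For statements about running time, the data are rational, and $T$, $\omega$ and the entries of $A$ are polynomially bounded in the input length.

## 4 Selection Algorithm

In this section, we derive a formula for $V(U)$ and then bound it on both sides by an additive function.

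Let $D_U=\Pi_US^{-1}$. With signs reversed, the equations of Cheshire restricted to $U$ are

$$-\dot P_U=B^\top P_U+P_UB+Q+P_UAD_UA^\top P_U,\qquad P_U(T)=F, \tag{3}$$

$$-\dot g_U=(B^\top+P_UAD_UA^\top)g_U+\omega P_U\mu_0+\tfrac12(I+P_UAD_U)p^U,\qquad g_U(T)=0, \tag{4}$$

where $p_i^U(t)=a_i^\top P_U(t)a_i$. Define the nonnegative function $c$ by $\langle c,v\rangle=\langle\bar\lambda,\Gamma v\rangle_*$, and set

$$b^U=S^{-1/2}\big(c+\tfrac12p^U+\tfrac12\Gamma^*p^U\big),\qquad G_U=\Pi_U(I-K_U)^{-1}\Pi_U .$$

The policy in the next proposition is that of [14]. The formula for its value is what we will need (proven in Appendix A).

**Proposition 1.** *If $\rho(U)<1$, then Eq. 3 has a solution on $[0,T]$, and*

$$u^*(t)=D_U\big[A^\top(P_U(t)\lambda(t^-)+g_U(t))+\tfrac12p^U(t)\big]$$

*is an optimal policy on $U$. Moreover,*

$$2\Delta(U)=\langle p^U-p^\emptyset,\bar\lambda\rangle+\langle b^U,G_Ub^U\rangle,\qquad 2\Delta^{\rm ol}(U)=\langle b^\emptyset,G_Ub^\emptyset\rangle. \tag{5}$$

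The formula shows that enrolled users are complements, unlike the seeds in influence maximization (proven in Appendix B).

**Proposition 2.** *If $\rho([n])<1$, then $\Delta$ is monotone and supermodular.*

Nevertheless, it suffices to score each user separately. Algorithm 1 does so using only linear equations for the uncontrolled network.

> **Algorithm 1: it returns $k$ users and their policy.**
>
> 1. Compute $\bar\lambda$ and $P_\emptyset$.
> 2. Solve $-\dot\xi=B^\top\xi+Q\bar\lambda+\frac12p^\emptyset$ with $\xi(T)=F\bar\lambda(T)$.
> 3. Solve $\dot C=BC+CB^\top+A\operatorname{diag}(\bar\lambda)A^\top$ with $C(0)=0$.
> 4. For each user $i$, compute
> $$\sigma_i^{\rm ol}=\frac1{2s_i}\int_0^T\big(a_i^\top\xi+\tfrac12p_i^\emptyset\big)^2dt,\qquad \sigma_i=\sigma_i^{\rm ol}+\frac1{2s_i}\int_0^Ta_i^\top P_\emptyset CP_\emptyset a_i\,dt .$$
> 5. Return the $k$ users with the largest $\sigma_i$, and the policy of Proposition 1 on them.

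The two terms of $\sigma_i$ measure the squared mean and the variance of the marginal value of one extra action by user $i$. They give the following guarantee (proven in Appendix C).

**Theorem 3.** *If $\rho(U)\le\rho<1$, then*

$$\sum_{i\in U}\sigma_i\le\Delta(U)\le\frac{\sum_{i\in U}\sigma_i}{(1-\rho)^3},\qquad \sum_{i\in U}\sigma_i^{\rm ol}\le\Delta^{\rm ol}(U)\le\frac{\sum_{i\in U}\sigma_i^{\rm ol}}{1-\rho}. \tag{6}$$

*Hence Algorithm 1 has ratio $(1-\rho)^3$ for problem (2), and ranking by $\sigma_i^{\rm ol}$ has ratio $1-\rho$ for its open-loop version. The scores can be computed in polynomial time to a precision that costs only a further factor $1-2^{-n}$.*

## 5 Lower Bounds

In this section, we show that Theorem 3 cannot be improved, even on a restricted class of instances. Call an instance *$\rho$-uniform* if:

- $\omega=1$, and $A$ has spectral radius $1/2$;
- $\mu_0=\lambda_0=0$;
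- $Q=0$, $S=I$, and $F$ is a multiple of $I$;
- $\rho([n])\le\rho$.

Here $V(\emptyset)=0$, so the bounds below apply to the total value as well as to the gain.

### 5.1 Embedding a combinatorial objective in a network

Let $W=(w_{jv})$ be an $m\times d$ row-stochastic rational matrix, and let $\mathcal B\subseteq[d]$. We refer to the columns as *types*. For $x\in[0,1]^d$ and $r\in(0,1)$, put

$$\theta_j=\sum_vw_{jv}x_v,\qquad \beta_j=\sum_{v\in\mathcal B}w_{jv}x_v,$$

$$\Phi(x)=\sum_{j=1}^m\Big[\frac{\beta_j}{(1-r\theta_j)^2}+\frac{r\beta_j^2}{(1-r\theta_j)^3}\Big],\qquad \Phi^{\rm ol}(x)=\sum_{j=1}^m\Big[\beta_j+\frac{r\beta_j^2}{1-r\theta_j}\Big].$$

Both of our reductions rest on the following lemma (proven in Appendix D).

**Lemma 4.** *Fix a rational $r\in(0,1)$ and $\zeta\in(0,1-r)$. Given $W$ and $\mathcal B$, one can construct in polynomial time an $(r+\zeta)$-uniform instance and numbers $L$ and $C_0>0$ with the following property. The network has $L$ users of each type, together with auxiliary users, and every set $U$ of users satisfies*

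$$|C_0\Delta(U)-\Phi(x^U)|\le\zeta,\qquad |C_0\Delta^{\rm ol}(U)-\Phi^{\rm ol}(x^U)|\le\zeta,$$

*where $x_v^U$ is the fraction of the users of type $v$ that belong to $U$.*

The idea is as follows. Each row $j$ of $W$ gets two *targets*, $y_j$ and $z_j$, which actions reach through chains of relays. Because of the delays, each target's final intensity responds essentially only to actions in one time window, and different targets have different windows. Thus one user can take part in many rows without interference, and each window has return ratio about $r\theta_j$.

Actions in the window of $y_j$ reinforce each other. Those by types in $\mathcal B$ also have a small chance of prompting a highly influential *celebrity*, whose cascade heads for $z_j$. The window of $z_j$ comes later, so the controller sees the celebrity act in time to amplify her cascade. Her mean effect is negligible, but her contribution to the variance dominates that of all other users.

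### 5.2 The approximation threshold

For $\mathcal B=[d]$, the two objectives simplify to

$$\Phi(x)=\sum_j\frac{\theta_j}{(1-r\theta_j)^3},\qquad \Phi^{\rm ol}(x)=\sum_j\frac{\theta_j}{1-r\theta_j}. \tag{7}$$

Both favor sets that concentrate their weight on few rows. This leads to our main result (proven in Appendix E).

**Theorem 5.** *Assume SSEH and fix $\rho\in(0,1)$. On $\rho$-uniform instances, it is NP-hard to achieve any constant ratio $\alpha>(1-\rho)^3$ for problem (2), or any constant ratio $\alpha>1-\rho$ for its open-loop version.*

The cubic dependence does not rely on SSEH (proven in Appendix F).

**Theorem 6.** *Fix $\rho\in(0,1)$ and a constant*

$$\alpha>\frac{1-\rho/3}{(1-2\rho/3)^4}\,(1-\rho)^3 .$$

*If a polynomial-time algorithm has ratio $\alpha$ for problem (2) on $\rho$-uniform instances, then $\mathrm{Dense}(\eta)$ is solvable in polynomial time for some constant $\eta>0$, and Almost-ETH fails. The displayed bound is less than $1$ and at most $54(1-\rho)^3$.*

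## 6 Conclusions

We studied how far the optimality of Cheshire extends when the platform must also choose whom to incentivize. For diagonal costs, nonnegative positive semidefinite rewards and return ratio at most $\rho<1$, a simple ranking achieves $(1-\rho)^3$. Under SSEH this is the exact threshold, against $1-\rho$ for open-loop incentives.

Our lower bounds are conditional. They use directed networks with long chains, a terminal reward and no exogenous activity. It would be interesting to know whether undirected networks or purely running rewards allow a better ratio, and whether the exact threshold follows from $\mathrm P\ne\mathrm{NP}$ alone.

## References

[1] C. Ballester, A. Calvó-Armengol, and Y. Zenou. Delinquent networks. *Journal of the European Economic Association*, 2010.

[2] S. O. Chan, D. Papailiopoulos, and A. Rubinstein. On the approximability of sparse PCA. In *COLT*, 2016.

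[3] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[4] M. Farajtabar, N. Du, M. Gomez-Rodriguez, I. Valera, H. Zha, and L. Song. Shaping social activity by incentivizing users. In *NIPS*, 2014.

[5] M. Farajtabar, X. Ye, S. Harati, L. Song, and H. Zha. Multistage campaigning in social networks. In *NIPS*, 2016.

[6] M. Green and D. Limebeer. *Linear Robust Control*. Prentice Hall, 1995.

[7] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[8] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[9] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.

[10] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

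[11] T. Summers and J. Ruths. Performance bounds for optimal feedback control in networks. arXiv:1707.04528, 2017.

[12] V. Tzoumas, L. Carlone, G. J. Pappas, and A. Jadbabaie. LQG control and sensing co-design. arXiv:1802.08376, 2018.

[13] L. Ye, N. Woodford, S. Roy, and S. Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. arXiv:2003.11951, 2020.

[14] A. Zarezade, A. De, H. R. Rabiee, and M. Gomez-Rodriguez. Cheshire: An online algorithm for activity maximization in social networks. arXiv:1703.02059, 2017.

[15] A. Zarezade, A. De, U. Upadhyay, H. R. Rabiee, and M. Gomez-Rodriguez. Steering social activity: A stochastic optimal control point of view. arXiv:1802.07244, 2018.

## A Proof of Proposition 1

**The Riccati equation.** Suppose $P_U$ exists on $[t,T]$. Let $\dot x=Bx+Av$ with $x(t)=x_0$, where $v$ is supported on $U$ and may have either sign. Differentiating $x^\top P_Ux$ and completing the square gives

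$$x_0^\top P_U(t)x_0=\max_v\Big\{\int_t^T(x^\top Qx-v^\top Sv)\,ds+x(T)^\top Fx(T)\Big\}, \tag{8}$$

with the maximum attained at $v=D_UA^\top P_Ux$.

Put $w=S^{1/2}v$, extended by zero before time $t$. The expression in braces equals

$$x_0^\top P_\emptyset(t)x_0+2\langle q_{t,x_0},w\rangle-\langle w,(I-K_U)w\rangle,$$

where $q_{t,x_0}(s)=\mathbf 1_{s\ge t}\,S^{-1/2}A^\top P_\emptyset(s)e^{B(s-t)}x_0$. Since $0\preceq K_U\preceq\rho(U)I$,

$$\|\Pi_Uq_{t,x_0}\|^2\le x_0^\top(P_U(t)-P_\emptyset(t))x_0\le\frac{\|\Pi_Uq_{t,x_0}\|^2}{1-\rho(U)}. \tag{9}$$

The term $\langle q_{t,x_0},w\rangle$ is the $*$-inner product, over $[t,T]$, of the free response to $x_0$ with $\Gamma S^{-1/2}w$. By Cauchy–Schwarz, $\|\Pi_Uq_{t,x_0}\|^2\le\rho(U)\,x_0^\top P_\emptyset(t)x_0$. Hence

$$P_\emptyset(t)\preceq P_U(t)\preceq\frac{P_\emptyset(t)}{1-\rho(U)}. \tag{10}$$

This bound excludes blow-up, so $P_U$ exists on all of $[0,T]$.

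The right side of Eq. 3 is $-2\omega P_U$ plus a map that preserves entrywise nonnegativity. Therefore $P_U$ is entrywise nonnegative, and by the same reasoning so is $g_U$. Thus $u^*\ge0$. Being affine in $\lambda$ with bounded coefficients, it is square integrable, so it is a policy on $U$.

**The reward of an arbitrary policy.** Let $u$ be a policy on $U$, and write $\bar u=\mathbb Eu$, $\tilde u=u-\bar u$ and $\tilde\lambda=\lambda-\mathbb E\lambda$. Then

$$d\tilde\lambda=(B\tilde\lambda+A\tilde u)\,dt+A\,dZ,\qquad Z=N+M-\int(\lambda+u)\,dt .$$

Gronwall's inequality gives $\sup_t\mathbb E|\lambda(t)|^2<\infty$. So, when we apply Itô's formula to $\tilde\lambda^\top P_U\tilde\lambda$, the compensated jump terms are integrable and have mean zero. We obtain

$$\mathbb E\Big[\|\tilde\lambda\|_*^2-\int\tilde u^\top S\tilde u\Big]=\langle p^U,\mathbb E\lambda+\bar u\rangle-\mathbb E\big\|S^{1/2}(\tilde u-D_UA^\top P_U\tilde\lambda)\big\|^2 .$$

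Adding the contribution of the means yields

$$2R(u)=\Psi_U(\bar u)-\mathbb E\big\|S^{1/2}(\tilde u-D_UA^\top P_U\tilde\lambda)\big\|^2, \tag{11}$$

where

$$\Psi_U(v)=\|\bar\lambda+\Gamma v\|_*^2-\int v^\top Sv+\langle p^U,\bar\lambda+\Gamma v+v\rangle .$$

In terms of $w=S^{1/2}v$,

$$\Psi_U(v)=\|\bar\lambda\|_*^2+\langle p^U,\bar\lambda\rangle+2\langle b^U,w\rangle-\langle w,(I-K_U)w\rangle .$$

This is strictly concave, and its maximum over $v$ supported on $U$ is $\|\bar\lambda\|_*^2+\langle p^U,\bar\lambda\rangle+\langle b^U,G_Ub^U\rangle$.

**Optimality.** The policy $u^*$ makes the last term of Eq. 11 vanish. Under this policy, Eqs. 3 and 4 show that $\xi_U=P_U\,\mathbb E\lambda+g_U$ satisfies

$$-\dot\xi_U=B^\top\xi_U+Q\,\mathbb E\lambda+\tfrac12p^U,\qquad \xi_U(T)=F\,\mathbb E\lambda(T).$$

The identity $\mathbb Eu^*=D_U(A^\top\xi_U+\frac12p^U)$ is therefore the first-order condition for $\Psi_U$. So $u^*$ is optimal, and subtracting $2V(\emptyset)=\|\bar\lambda\|_*^2+\langle p^\emptyset,\bar\lambda\rangle$ gives the first formula in Eq. 5.

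For deterministic $u$ we have $\tilde u=0$, and the same computation with $P_\emptyset$ gives $2R(u)=\Psi_\emptyset(u)$. The maximizer on $U$ is $S^{-1/2}G_Ub^\emptyset$, which is nonnegative by the Neumann series. This gives the second formula. ∎

## B Proof of Proposition 2

Let $z$ be the indicator vector of $U$. Starting from $P^{(0)}=0$, iterate

$$P^{(l+1)}(t)=P_\emptyset(t)+\int_t^Te^{B^\top(s-t)}P^{(l)}(s)AD_UA^\top P^{(l)}(s)e^{B(s-t)}\,ds .$$

The iterates increase entrywise and are bounded by the nonnegative fixed point $P_U$. Their limit solves Eq. 3, so it equals $P_U$.

Each entry of $P^{(l)}(t)-P_\emptyset(t)$, for $l\ge1$, is a polynomial in $z$ with nonnegative coefficients. Substitute these iterates into Eq. 5, along with the partial sums of $G_U=\sum_{l\ge0}\Pi_UK_U^l\Pi_U$. By monotone convergence, $\Delta$ is a pointwise limit of polynomials in $z$ with nonnegative coefficients. Every monomial is monotone and supermodular on $\{0,1\}^n$, and both properties pass to nonnegative sums and limits. ∎

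## C Proof of Theorem 3

Solving the equation for $\xi$ gives $A^\top\xi=c+\frac12\Gamma^*p^\emptyset$. Hence $2\sum_{i\in U}\sigma_i^{\rm ol}=\|\Pi_Ub^\emptyset\|^2$. Since

$$\Pi_U\preceq G_U\preceq(1-\rho)^{-1}\Pi_U,$$

the open-loop bounds follow from Eq. 5.

By Eq. 10, $p^\emptyset\le p^U\le p^\emptyset/(1-\rho)$ pointwise. As $c\ge0$ and $\Gamma^*$ preserves nonnegativity, also $0\le b^\emptyset\le b^U\le b^\emptyset/(1-\rho)$. Therefore

$$\|\Pi_Ub^\emptyset\|^2\le\langle b^U,G_Ub^U\rangle\le(1-\rho)^{-3}\|\Pi_Ub^\emptyset\|^2 .$$

Next, $C(s)=\sum_j\int_0^s\bar\lambda_j(t)\,e^{B(s-t)}a_ja_j^\top e^{B^\top(s-t)}dt$. By Fubini's theorem,

$$\sum_j\int_0^T\bar\lambda_j(t)\,\|\Pi_Uq_{t,a_j}\|^2\,dt=2\sum_{i\in U}(\sigma_i-\sigma_i^{\rm ol}).$$

By Eq. 9, $\langle p^U-p^\emptyset,\bar\lambda\rangle$ lies between this quantity and $(1-\rho)^{-1}$ times it. Adding the two estimates proves Eq. 6.

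If $\hat U$ holds the $k$ largest scores and $U^*$ is optimal, then

$$\Delta(\hat U)\ge\sum_{i\in\hat U}\sigma_i\ge\sum_{i\in U^*}\sigma_i\ge(1-\rho)^3\Delta(U^*).$$

The open-loop case is identical.

Finally, $\bar\lambda$, $P_\emptyset$, $\xi$, $C$, and the products of their entries that occur in the scores, solve linear systems with constant coefficients and polynomial dimension. Matrix exponentials thus give any polynomial number of bits of the scores in polynomial time.

Each score is a sum of nonnegative integrals, of bounded dimension, of products of boundedly many input parameters and entries of $e^{Bt}$. Such an entry is either identically zero or at least $e^{-\omega t}(a_{\min}t)^l/l!$ for some $l<n$, where $a_{\min}$ is the least positive entry of $A$. So a nonzero score is at least $2^{-\mathrm{poly}}$, and polynomially many bits give the stated relative precision. ∎

## D Proof of Lemma 4

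We use a large integer $J$ and a small $\epsilon$ such that $1/\epsilon$ is an integer. We write:

- $\tilde O(\epsilon^a)$ for a quantity of norm at most $\epsilon^a\,\mathrm{poly}(m,d,J)$;
- $\mathcal E$ for a quantity of norm at most $\mathrm{poly}(m,d)/\sqrt J+\tilde O(\epsilon)$.

The polynomials may depend on $r$, but not on $U$, on $\epsilon$ or on time. Choosing first $J$ and then $1/\epsilon$ polynomially large makes every $\mathcal E$ below smaller than any prescribed constant.

Throughout, functions of time are written in terms of the remaining time $\tau=T-t$, and $T=(4m+1)J$.

**Step 1: time windows.** Let $\pi_a(\tau)=e^{-\tau}\tau^a/a!$ and $\nu_a=4^{-a}\binom{2a}{a}$, so that $\frac1{2a+1}\le\nu_a\le1$. With $*$ denoting convolution on $[0,\infty)$, direct computation gives

$$0\le\pi_a\le1,\qquad \pi_0*\pi_a=\pi_{a+1},\qquad \pi_a(\tau/2)^2=\nu_a\pi_{2a}(\tau),\qquad \int_0^\infty\pi_a^2=\frac{\nu_a}2 .$$

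For $j\in[m]$, define

$$\varkappa_j=\sqrt{\nu_{4jJ+1}/2},\qquad \chi_j=\pi_{4jJ+1}/\varkappa_j,\qquad \psi_j=\sqrt{\pi_{(4j-2)J}} .$$

Both $\chi_j^2$ and $\psi_j^2$ are gamma densities with variance $O(mJ)$. Their means are $4jJ+\frac32$ and $(4j-2)J+1$. By Chebyshev's inequality, they put mass $O(m/J)$ outside the respective windows

$$|\tau-4jJ|<J\qquad\text{and}\qquad|\tau-(4j-2)J|<J .$$

These $2m$ windows are disjoint and lie in $[0,T]$. Hence the $2m$ nonnegative functions $\chi_j,\psi_j$ have norm $1+\mathcal E$ on $[0,T]$, and any two distinct ones have inner product $O(\sqrt{m/J})$.

**Step 2: the network.** Set $\omega=1$, $\mu_0=\lambda_0=0$, $Q=0$, $S=I$, $F=\epsilon^{10}I$ and $L=\epsilon^{-8}$. The typed users have no incoming edges. For each row $j$, add the following auxiliary users and edges.

- **A fast chain.** This is a directed path of $4jJ+1$ relays followed by the target $y_j$. Its edges have weight $1$, except the last, which has weight $\epsilon^{-1}\sqrt r/\varkappa_j$. Each user of type $v$ has an edge of weight $\sqrt{w_{jv}}$ to the first relay.

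- **A slow chain.** This is a directed path of $2jJ$ relays followed by the target $z_j$. All its nodes, including $z_j$, have self-loops of weight $\frac12$. Its edges have weight $\frac12$, except the last, which has weight $\frac12\epsilon^{-1}$. Each user of type $v$ has an edge of weight $\sqrt{rw_{jv}/\nu_{(2j-1)J}}$ to the relay at distance $(2j-1)J$ from $z_j$.

- **A celebrity $\ell_j$.** She has an edge of weight $\epsilon^{-2}/\sqrt{\nu_{2jJ}}$ to the first relay of the slow chain. Each user of type $v\in\mathcal B$ has an edge of weight $\epsilon^3\sqrt{w_{jv}}/\varkappa_j$ to her.

Round each irrational weight down to a multiple of $\epsilon^4$. There are $O(m^2J)$ auxiliary users, a number independent of $\epsilon$. The graph is acyclic apart from the self-loops, so $A$ has spectral radius $\frac12$.

A unit of intensity at a node of a chain produces, $l$ steps downstream and after time $\tau$, the mean intensity $\pi_l(\tau)$ in a fast chain and $\pi_l(\tau/2)$ in a slow chain. At the target this is further multiplied by $\epsilon^{-1}\sqrt r/\varkappa_j$ or $\epsilon^{-1}$, respectively. So the coordinates of $e^{B\tau}a_i$ are as in the table below, and all others vanish.

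| Acting user $i$ | At relays | At $y_j$ | At $z_j$ | At $\ell_j$ |
|---|---|---|---|---|
| Type $v$ | $\tilde O(1)$ | $\epsilon^{-1}\sqrt{rw_{jv}}\,\chi_j+\tilde O(1)$ | $\epsilon^{-1}\sqrt{rw_{jv}}\,\psi_j+\tilde O(1)$ | $\mathbf 1_{v\in\mathcal B}\,\epsilon^3\sqrt{w_{jv}}\,\pi_0/\varkappa_j+\tilde O(\epsilon^4)$ |
| Celebrity $\ell_j$ | $\tilde O(\epsilon^{-2})$ | $0$ | $\epsilon^{-3}\sqrt{\pi_{4jJ}}+\tilde O(\epsilon^{-2})$ | $0$ |
| Relay of row $j$ | $\tilde O(1)$ | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-1})$ | $0$ |
| Target of row $j$ | $0$ | $0$ | $O(1)$ | $0$ |

The error terms include the rounding. In the first row, they also include the path to $z_j$ through the celebrity, which contributes $\tilde O(\epsilon^3\cdot\epsilon^{-3})$.

Put $\phi_i(\tau)=F^{1/2}e^{B\tau}a_i=\epsilon^5e^{B\tau}a_i$, a vector supported on the auxiliary users. Writing $e_x$ for the standard basis vector of user $x$, the table gives

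$$\phi_i=\epsilon^4\Big[\sum_j\sqrt{rw_{jv}}\,(\chi_je_{y_j}+\psi_je_{z_j})+\tilde O(\epsilon)\Big]\quad\text{for $i$ of type $v$}, \tag{12}$$

$$\phi_{\ell_j}=\epsilon^2\sqrt{\pi_{4jJ}}\,e_{z_j}+\tilde O(\epsilon^3). \tag{13}$$

Moreover, $\phi_i=\tilde O(\epsilon^4)$ for relays and $\phi_i=O(\epsilon^5)$ for targets.

**Step 3: the return ratio.** Define

$$\Lambda_\tau w=\sum_{i\in U}\int_0^\tau w_i\phi_i,\qquad \Sigma_U(\tau)=\Lambda_\tau\Lambda_\tau^*=\sum_{i\in U}\int_0^\tau\phi_i\phi_i^\top .$$

Since $Q=0$ and $S=I$, we have $K_U=\Lambda_T^*\Lambda_T$, and so $\rho(U)=\|\Sigma_U(T)\|$.

Let $\theta_j$ and $\beta_j$ be evaluated at $x^U$. The set $U$ contains $\epsilon^{-8}x_v^U$ users of type $v$, and its auxiliary users contribute $\tilde O(\epsilon^4)$ to $\Sigma_U$. By Eq. 12 and Step 1,

$$\Sigma_U(\tau)=\sum_jr\theta_j\Big[e_{y_j}e_{y_j}^\top\int_0^\tau\chi_j^2+e_{z_j}e_{z_j}^\top\int_0^\tau\psi_j^2\Big]+\mathcal E. \tag{14}$$

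As $\theta_j\le1$, this proves $\rho([n])\le r+\mathcal E$. Therefore Proposition 1 applies, and $(I-\Sigma_U(\tau))^{-1}$ has norm $O(1)$.

Let $\bar\gamma_j=(1-r\theta_j)^{-1}$, and let $\gamma_j(\tau)$ be the $(z_j,z_j)$ entry of this inverse. By Eq. 14, $\gamma_j=O(1)$ everywhere, and

$$\gamma_j(\tau)=\bar\gamma_j+\mathcal E\qquad\text{for }\tau\ge(4j-1)J. \tag{15}$$

**Step 4: marginal values.** Eq. 8 gives

$$p_i^U(\tau)=\max_w\big\{|\phi_i(\tau)+\Lambda_\tau w|^2-\|w\|^2\big\}=\phi_i(\tau)^\top(I-\Sigma_U(\tau))^{-1}\phi_i(\tau).$$

Hence $p_{\ell_j}^U=\epsilon^4\pi_{4jJ}\gamma_j+\tilde O(\epsilon^5)$. For typed users and relays, $p_i^U=\tilde O(\epsilon^8)$. For targets, $p_i^U=O(\epsilon^{10})$.

Since $\bar\lambda=0$, we have $c=0$ and

$$b_i^U(\tau)=\tfrac12p_i^U(\tau)+\tfrac12\int_0^\tau p^U(\tau')^\top e^{B(\tau-\tau')}a_i\,d\tau' .$$

Reading the responses off the table, we find $b_i^U=\tilde O(\epsilon^4)$ for every auxiliary user. For a user of type $v$, the user's own term, the relays and the targets contribute $\tilde O(\epsilon^8)$. Only the celebrities contribute more:

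$$b_i^U=\tfrac12\epsilon^7\,\mathbf 1_{v\in\mathcal B}\sum_j\sqrt{w_{jv}}\;\frac{\pi_0*(\pi_{4jJ}\gamma_j)}{\varkappa_j}+\tilde O(\epsilon^8).$$

If $\gamma_j$ were the constant $\bar\gamma_j$, the fraction would be exactly $\bar\gamma_j\chi_j$. Since $\int_0^\infty\pi_0=1$, Young's inequality bounds the $L^2$ norm of the difference by

$$\|\pi_{4jJ}(\gamma_j-\bar\gamma_j)\|/\varkappa_j .$$

Now $\|\pi_{4jJ}\|^2/\varkappa_j^2\le\nu_{4jJ}/\nu_{4jJ+1}\le2$. Also, by Chebyshev's inequality, only a fraction $O(m/J)$ of the mass of $\pi_{4jJ}^2$ lies below $(4j-1)J$. By Eq. 15, the difference is therefore $\mathcal E$. Thus, in $L^2(0,T)$,

$$b_i^U=\tfrac12\epsilon^7\Big[\mathbf 1_{v\in\mathcal B}\sum_j\sqrt{w_{jv}}\,\bar\gamma_j\chi_j+\mathcal E\Big]. \tag{16}$$

**Step 5: the gain.** We have $(I-\Lambda_T^*\Lambda_T)^{-1}=I+\Lambda_T^*(I-\Sigma_U(T))^{-1}\Lambda_T$, so Eq. 5 becomes

$$2\Delta(U)=\|\Pi_Ub^U\|^2+(\Lambda_Tb^U)^\top(I-\Sigma_U(T))^{-1}(\Lambda_Tb^U).$$

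The auxiliary users contribute $\tilde O(\epsilon^8)$ to $\|\Pi_Ub^U\|^2$ and $\tilde O(\epsilon^6)$ to $\Lambda_Tb^U$. Summing over the typed users with Eqs. 12 and 16 and Step 1 gives

$$\|\Pi_Ub^U\|^2=\tfrac14\epsilon^6\Big[\sum_j\beta_j\bar\gamma_j^2+\mathcal E\Big],\qquad \Lambda_Tb^U=\tfrac12\epsilon^3\Big[\sqrt r\sum_j\beta_j\bar\gamma_je_{y_j}+\mathcal E\Big].$$

Together with Eq. 14, this yields

$$8\epsilon^{-6}\Delta(U)=\sum_j\big(\beta_j\bar\gamma_j^2+r\beta_j^2\bar\gamma_j^3\big)+\mathcal E=\Phi(x^U)+\mathcal E .$$

For the open-loop gain, $b^\emptyset$ replaces $b^U$. This replaces $\bar\gamma_j$ by $1$ in Eq. 16 and leaves $\Sigma_U(T)$ unchanged. Hence

$$8\epsilon^{-6}\Delta^{\rm ol}(U)=\sum_j\big(\beta_j+r\beta_j^2\bar\gamma_j\big)+\mathcal E=\Phi^{\rm ol}(x^U)+\mathcal E .$$

Take $C_0=8\epsilon^{-6}$. The number of users, the horizon and the weights are all polynomially bounded, so the construction takes polynomial time. ∎

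## E Proof of Theorem 5

We will use the following observation twice.

**Observation.** *Let $\kappa\ge2$, and consider a graph with nonnegative weights in which every $\kappa$ vertices span weight at most $w_0$. Then, for any integer $M\ge1$, every set of at most $M\kappa$ vertices spans weight at most $9M^2w_0$.*

To see this, split the set into at most $3M$ parts of size at most $\lfloor\kappa/2\rfloor$. Any two parts lie together in a set of size $\kappa$.

Now take a small-set expansion instance $(W,\kappa)$, where we may assume $\kappa\ge2$. Apply Lemma 4 with $\mathcal B=[d]$, a rational $r<\rho$ and $\zeta<\rho-r$, and set $k=\kappa L$. By Eq. 7, the objective to consider is

$$\Phi_e(x)=\sum_j\theta_j(1-r\theta_j)^{-e},$$

with $e=3$ for feedback and $e=1$ for open-loop policies. Every feasible $U$ has $\sum_vx_v^U\le\kappa$. Every set $X$ of $\kappa$ vertices gives a feasible $U$ with $x^U=1_X$. Since $W$ is doubly stochastic, $\sum_j\theta_j=\sum_vx_v$.

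**Yes case.** For $x=1_X$ we have $\sum_{j\in X}\theta_j\ge(1-\eta)\kappa$. By Cauchy–Schwarz, $\sum_j\theta_j^2\ge(1-\eta)^2\kappa$. Jensen's inequality with weights $\theta_j/\kappa$ gives

$$\Phi_e(1_X)\ge\kappa\big(1-r(1-\eta)^2\big)^{-e}. \tag{17}$$

**No case.** The function $\Phi_e$ is convex and nondecreasing. Its maximum over $\{x\in[0,1]^d:\sum_vx_v\le\kappa\}$ is thus attained at some $1_X$ with $|X|=\kappa$.

Fix an integer $M$ and let $H=\{j:\theta_j>1/M\}$, so that $|H|\le M\kappa$. By the observation,

$$\sum_{j\in H}\theta_j=1_H^\top W1_X\le1_{H\cup X}^\top W1_{H\cup X}\le9(M+1)^2\eta\kappa .$$

Consequently, every feasible $x$ satisfies

$$\Phi_e(x)\le\kappa\Big[(1-r/M)^{-e}+9(M+1)^2\eta\,(1-r)^{-e}\Big]. \tag{18}$$

**Conclusion.** Let $\alpha>(1-\rho)^e$. Choose $r$ close to $\rho$, then $M$ large, then $\eta$ small, so that the ratio of the bound in Eq. 18 to that in Eq. 17 is less than $\alpha$. Finally, choose $\zeta$ to be a sufficiently small constant.

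In the Yes case, an algorithm with ratio $\alpha$ returns a set $U$ with

$$\Phi_e(x^U)\ge\alpha\Big[\kappa\big(1-r(1-\eta)^2\big)^{-e}-\zeta\Big]-\zeta,$$

which exceeds the bound in Eq. 18. Since $\Phi_e(x^U)$ is a rational number computable in polynomial time, the algorithm distinguishes the two cases. ∎

## F Proof of Theorem 6

Take an instance of $\mathrm{Dense}(\eta)$ with parameters $h$ and $\ell$, and fix an integer $M$. We define the input to Lemma 4 as follows.

- Each edge gets a group of $Mh$ types, and these types form $\mathcal B$.
- Each vertex gets a group of $\ell$ types.
- The matrix $W$ has one row for each edge $e=\{v,v'\}$. This row spreads weight $\frac13$ uniformly over each of the groups of $e$, $v$ and $v'$.

Apply the lemma with a rational $r<\rho$ and $\zeta<\rho-r$, and set $k=(M+1)h\ell L$.

Let $\bar x_e$ and $\bar x_v$ be the averages of $x^U$ over the groups. Then

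$$\beta_e=\frac{\bar x_e}3,\qquad \theta_e=\frac{\bar x_e+\bar x_v+\bar x_{v'}}3,$$

and every feasible set satisfies

$$Mh\sum_e\bar x_e+\ell\sum_v\bar x_v\le(M+1)h\ell. \tag{19}$$

Define the increasing function

$$\varphi(\theta)=\frac1{3(1-r\theta)^2}+\frac r{9(1-r\theta)^3}=\frac{1-r\theta+r/3}{3(1-r\theta)^3}.$$

Row $e$ contributes at most $\bar x_e\,\varphi(\theta_e)$ to $\Phi$, with equality if $\bar x_e=1$.

**Yes case.** Enroll the groups of the $h$ vertices and of $\ell$ edges that they span. This is feasible and gives $\Phi\ge\ell\varphi(1)$.

**No case.** By Eq. 19, $\sum_e\bar x_e\le(1+1/M)\ell$, and the set $H=\{v:\bar x_v>1/M\}$ has at most $M(M+1)h$ vertices. By the observation in Appendix E, $H$ spans at most $9M^2(M+1)^2\eta\ell$ edges. Every other edge has $\theta_e\le\frac23+\frac1{3M}$. Hence

$$\Phi\le\ell\Big[\big(1+\tfrac1M\big)\,\varphi\big(\tfrac23+\tfrac1{3M}\big)+9M^2(M+1)^2\eta\,\varphi(1)\Big].$$

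**Conclusion.** Taking $M$ large and then $\eta$ small brings the ratio of the two bounds arbitrarily close to

$$\frac{\varphi(2/3)}{\varphi(1)}=\frac{1-r/3}{(1-2r/3)^4}\,(1-r)^3 .$$

For $r$ close enough to $\rho$, this is less than $\alpha$. As in Appendix E, an algorithm with ratio $\alpha$ then solves $\mathrm{Dense}(\eta)$, which contradicts Almost-ETH by [9].

The displayed ratio is less than $1$ because $\varphi$ is strictly increasing. Finally, $(1-r/3)/(1-2r/3)^4$ is increasing on $[0,1]$ and equals $54$ at $r=1$. ∎
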